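\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Exchange Argument for the Implicit Bias of \\ Steepest Flow in Robust ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
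We revisit the theorem of Tsilivis, Frank, Srebro and Kempe that steepest flow on the worst-case exponential loss maximizes the robust margin of a linear model. We prove it by exchanging the last piece of the trajectory for a segment of equal length in the max-margin direction. The proof applies the definition of a subgradient twice. It needs no duality lemma, no formula for the subgradients, no nonsmooth chain rule and no descent lemma, and it covers every perturbation radius below the margin of the data. The original statement also admits a radius equal to the margin. We show that it can fail there, and we determine exactly when it holds.
\end{abstract}

\section{Introduction}

A classifier is adversarially robust if its predictions survive small worst-case changes of the input. The usual way to train one is \textit{robust empirical risk minimization} (robust ERM), which charges each training point the largest loss found in a ball around it \citep{Mad+18}. When many predictors fit all of these balls, the optimization algorithm decides which one we get.

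\citet{Tsi+24} identified this \textit{implicit bias} for linear models. Their main theorem (Theorem~4.3 in their paper) says that steepest flow in the $\ell_r$ norm, run on the worst-case exponential loss, approaches the largest robust margin available to a vector of unit $\ell_r$ norm. This is what links the choice of algorithm to their bounds on robust generalization. The loss is not differentiable, and their proof goes through its nonsmooth calculus: it computes the subgradients, bounds their dual norm, and differentiates the loss along the trajectory. How much of this does the theorem need?

\paragraph{Our contributions} We show that one comparison replaces these steps. Moving a distance $\delta$ in the max-margin direction multiplies the loss by at most $e^{-\gamma\delta}$, where $\gamma$ is the maximum robust margin. This move is always available to steepest flow, so the flow must do at least as well per unit of distance traveled. Section~\ref{ssec:main} states the theorem and explains the comparison. The complete proof, in Appendix~\ref{app:main}, has no auxiliary lemmas.

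In Section~\ref{ssec:endpoint} we examine the endpoint at which the perturbation radius equals the margin of the data. The original hypothesis includes this case, but a dataset of two points shows that the conclusion can fail. We give a necessary and sufficient condition for it to hold. Together, the two results prove the original statement on every dataset for which it is true.

\paragraph{Notation} We write $[m]=\{1,\ldots,m\}$ and fix $p,r\in[1,\infty]$. The norm of the algorithm is $\|\cdot\|=\|\cdot\|_r$, its dual is $\|\gb\|_\star=\max_{\|\vb\|\le1}\ip{\gb}{\vb}$, and $p^\star$ is the exponent conjugate to $p$. For convex $L$, the relation $\gb\in\partial L(\w)$ means that $L(\vb)-L(\w)\ge\ip{\gb}{\vb-\w}$ for all $\vb$. A dot denotes a time derivative.

\section{Related work}\label{sec:related}

The closest argument to ours, and the shortest earlier proof of the theorem that we know, is that of \citet{Tsi+24}. It builds on the analyses of steepest descent without perturbations by \citet{Gun+18} and of gradient descent with perturbations by \citet{Li+20}. Its plan goes back to boosting \citep{ZhYu05,Tel13}: show that the loss decays exponentially in the distance traveled, and then bound the norm of the weights by that distance. We keep this plan and its final computation. Our contribution is the way the decay is obtained.

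Several other routes lead to related statements. \citet{Wan+23} obtain fast rates for certain norms from regret bounds in games. \citet{Cha+19} and \citet{FePa26} analyze robust gradient descent through Euclidean distances to comparison points on or near the max-margin ray. \citet{Tsi+25} treat steepest flow in homogeneous networks. Assuming that the data have been fitted, they use a nonsmooth chain rule to show that limit directions are directions of KKT points. \citet{HiSa24} and \citet{Hir25} study the escape direction of gradient flows of convex functions that are unbounded below, the latter through the theory of flows in metric spaces.

The elementary ideas we combine are not new. Testing an update against the optimal separator goes back to \citet{Nov62}, and \citet{Li+20} use it for the robust loss. Comparing a greedy step with a step toward an optimum is a standard way to analyze greedy methods, used for boosting by \citet{ZhYu05}. Applying the subgradient inequality at a nearby time is how the chain rule for convex functions is usually proved \citep{Bre73}. Finally, our lower bound on the speed of the flow is a crude form of the weak duality bound of \citet[Lemma~3.2]{Hir25}.

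\section{Implicit Bias of Steepest Flow in Robust ERM}\label{sec:theory}

In this section, we state the theorem and describe its proof. We then turn to the largest perturbation radius that its original hypothesis allows.

\subsection{Margin Maximization from an Exchange of Steps}\label{ssec:main}

Fix a dataset $(\xb_i,y_i)\in\mathbb{R}^d\times\{\pm1\}$, $i\in[m]$, and a radius $\epsilon\ge0$. Let $Z_i=\{y_i\xb' : \|\xb'-\xb_i\|_p\le\epsilon\}$ be the set of signed perturbations of the $i$-th point. The worst-case exponential loss, the robust margin and the maximum robust margin are
\begin{equation}\label{eq:defs}
    L(\w)=\sum_{i=1}^m\max_{\zb\in Z_i}e^{-\ip{\w}{\zb}},\qquad
    M(\w)=\min_{i\in[m]}\min_{\zb\in Z_i}\ip{\w}{\zb},\qquad
    \gamma=\max_{\w\ne0}\frac{M(\w)}{\|\w\|}.
\end{equation}
The loss is positive, finite and convex, and therefore locally Lipschitz. The function $M$ is continuous and positively homogeneous, so $\gamma$ is attained at a unit vector.

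\begin{definition}
    Let $\epsilon^\star=\max_{\w\ne0}\min_{i}y_i\ip{\w}{\xb_i}/\|\w\|_{p^\star}$ be the $\ell_p$-margin of the data. Following \citet{Tsi+24}, we call the dataset \emph{$(\epsilon,p)$-linearly separable} if $\epsilon\le\epsilon^\star$. We add the word \emph{strictly} if $\epsilon<\epsilon^\star$.
\end{definition}

Since $M(\w)=\min_i y_i\ip{\w}{\xb_i}-\epsilon\|\w\|_{p^\star}$, strict separability means that $\gamma>0$, and $\epsilon=\epsilon^\star$ means that $\gamma=0$.

\paragraph{Steepest Flow} A \emph{steepest flow} is a locally absolutely continuous curve $(\w_t)_{t\ge0}$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
    \dot\w_t\in\argmin_{\|\vb\|\le\|\gb_t\|_\star}\ip{\gb_t}{\vb}
    \qquad\text{for some }\gb_t\in\partial L(\w_t).
\end{equation}
This is the differential inclusion of \citet{Tsi+24}, with the usual notion of solution. Our results apply to every solution. Note that $\|\dot\w_t\|=\|\gb_t\|_\star$: a nonzero linear function attains its minimum over a ball only on the boundary, and for $\gb_t=0$ the ball is a point.

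\begin{theorem}[\citealp{Tsi+24}]\label{thm:main}
    Let the dataset be strictly $(\epsilon,p)$-linearly separable. Then every steepest flow, from any initialization $\w_0$, has $\w_t\neq0$ for all large $t$ and satisfies
    \begin{equation}\label{eq:limit}
        \lim_{t\to\infty}\frac{M(\w_t)}{\|\w_t\|}=\gamma.
    \end{equation}
\end{theorem}

The idea is easiest to see for an idealized method that takes $\w_{k+1}$ to be a point of least loss within distance $\delta$ of $\w_k$. Let $\ub$ be a unit vector of robust margin $\gamma$. Since $\w_k+\delta\ub$ is one of the candidates,
\[
    L(\w_{k+1})\le L(\w_k+\delta\ub)\le e^{-\gamma\delta}L(\w_k).
\]
After $k$ steps, the robust margin is thus at least $\gamma k\delta-\log L(\w_0)$ and the norm is at most $k\delta+\|\w_0\|$. The ratio of these bounds tends to $\gamma$. For the flow, we exchange the part of the trajectory between times $s$ and $t$ for a segment of the same length in direction $\ub$. By the subgradient inequality at $\w_t$, this lowers the final loss by at most $o(t-s)$, which is all we need. Appendix~\ref{app:main} gives the proof, and Table~\ref{tab:compare} compares it with the original.

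\begin{table}[h]
\centering
\begin{tabular}{p{7.4cm}p{7cm}}
\toprule
\textit{Proof of \citet{Tsi+24}} & \textit{Proof in Appendix~\ref{app:main}}\\
\midrule
Formula for $\partial L$, from the sum and composition rules and the subgradients of $\|\cdot\|_{p^\star}$ & Not needed\\[3pt]
Duality lemma $\|\gb\|_\star\ge\gamma L$, combined with the nonsmooth chain rule along the flow & One subgradient inequality, at the endpoint of the exchanged path\\[3pt]
Descent lemma, invoked for the divergence of the weights & One subgradient inequality, at $\w_t+\ub$\\[3pt]
$e^{-M}\le L$ and the triangle inequality & The same\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\begin{remark}
    The proof never evaluates the inner maximum in eq.~\eqref{eq:defs}. Provided that $\gamma>0$, it applies unchanged to any norm $\|\cdot\|$ and any nonempty compact sets $Z_i$. In particular, the threat model may differ from one sample to the next.
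\end{remark}

\subsection{Margin Maximization Can Fail at the Largest Radius}\label{ssec:endpoint}

\citet{Tsi+24} state Theorem~\ref{thm:main} for $\epsilon\le\epsilon^\star$. Their proof obtains $\|\w_t\|\to\infty$ from $L(\w_t)\to0$. When $\gamma>0$, this limit is justified by their two lemmas, which together give $\frac{d}{dt}L\le-\gamma^2L^2$. When $\gamma=0$, however, we have $L\ge e^{-M}\ge1$ everywhere, and the flow may remain bounded. The next proposition settles this case.

\begin{proposition}\label{prop:endpoint}
    Suppose that $\epsilon=\epsilon^\star$.
    \begin{enumerate}
        \item[(a)] The conclusion of Theorem~\ref{thm:main} holds for every steepest flow if and only if each minimizer $\bar\w$ of $L$ satisfies $\bar\w\ne0$ and $M(\bar\w)=0$. In particular, it holds if $L$ has no minimizer.
        \item[(b)] There is a dataset with $m=d=2$, $p=\infty$ and $\epsilon=\epsilon^\star=1$ on which the conclusion fails for every $r$.
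    \end{enumerate}
\end{proposition}

Thus the word ``strictly'' cannot be removed from Theorem~\ref{thm:main}. We prove the proposition in Appendix~\ref{app:endpoint}. It plays no part in the proof of the theorem.

\section{Conclusion}

We derived robust margin maximization from two properties of the worst-case exponential loss: it is convex, and translation in the max-margin direction shrinks it at rate $\gamma$. Both properties survive sums and maxima. This explains why the adversary, although it makes the loss nonsmooth, need not make the continuous-time analysis any longer.

\newpage
\appendix

\section{Margin Maximization in Robust ERM}\label{app:main}

Here we prove Theorem~\ref{thm:main}, which we repeat in the notation of eq.~\eqref{eq:defs}.

\begin{theorem}
    If $\gamma>0$, then every steepest flow has $\w_t\ne0$ for all large $t$, and $M(\w_t)/\|\w_t\|\to\gamma$.
\end{theorem}

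\begin{proof}
Let $\sigma_t=\int_0^t\|\dot\w_s\|\,ds$ be the distance traveled, and fix a unit vector $\ub$ with $M(\ub)=\gamma$. Every $\zb\in\bigcup_iZ_i$ has $\ip{\ub}{\zb}\ge\gamma$, so
\begin{equation}\label{eq:shift}
    L(\w+\delta\ub)\le e^{-\gamma\delta}L(\w)\qquad\text{for all }\w\in\mathbb{R}^d,\ \delta\ge0.
\end{equation}

\smallskip\noindent
\textit{The quantity $E_t=e^{\gamma\sigma_t}L(\w_t)$ does not increase.} It is locally absolutely continuous, so it suffices to show that $\dot E_t\le0$ almost everywhere. Fix $t>0$ at which eq.~\eqref{eq:flow} holds, $\dot\sigma_t=\|\dot\w_t\|$, and $\dot E_t$ exists. For $s<t$, let $\vb_s=\w_s+(\sigma_t-\sigma_s)\ub$ be the endpoint of the exchanged path. As $s\uparrow t$,
\begin{align*}
    e^{-\gamma\sigma_t}(E_s-E_t)
    &\ge L(\vb_s)-L(\w_t) &&\text{(eq.~\eqref{eq:shift})}\\
    &\ge\ip{\gb_t}{\vb_s-\w_t} &&(\gb_t\in\partial L(\w_t))\\
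    &=(t-s)\ip{\gb_t}{\|\dot\w_t\|\ub-\dot\w_t}+o(t-s).
\end{align*}
The last inner product is nonnegative, because $\|\dot\w_t\|\ub$ is a candidate in eq.~\eqref{eq:flow}. Dividing by $t-s$ and taking the limit gives $\dot E_t\le0$.

\smallskip\noindent
\textit{The distance $\sigma_t$ tends to infinity.} Otherwise the trajectory is bounded, so $L(\w_t)\ge c$ for some constant $c>0$. By the subgradient inequality and eq.~\eqref{eq:shift}, for almost every $t$,
\[
    \dot\sigma_t=\|\gb_t\|_\star\ge\ip{\gb_t}{-\ub}\ge L(\w_t)-L(\w_t+\ub)\ge(1-e^{-\gamma})\,c>0,
\]
which contradicts the boundedness of $\sigma_t$.

\smallskip
To finish, note that $e^{-M(\w_t)}\le L(\w_t)\le e^{-\gamma\sigma_t}L(\w_0)$ and $\|\w_t\|\le\sigma_t+\|\w_0\|$. Once $\gamma\sigma_t>\log L(\w_0)$, we therefore have $M(\w_t)>0$, so $\w_t\ne0$, and
\[
    \gamma\ \ge\ \frac{M(\w_t)}{\|\w_t\|}\ \ge\ \frac{\gamma\sigma_t-\log L(\w_0)}{\sigma_t+\|\w_0\|}\ \longrightarrow\ \gamma.\qedhere
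\]
\end{proof}

\section{Robust ERM at the Largest Radius}\label{app:endpoint}

We now prove Proposition~\ref{prop:endpoint}. Throughout this appendix, $\gamma=0$.

\begin{proof}[Proof of part (a)]
The constant curve at a minimizer of $L$ is a steepest flow, with $\gb_t=0$. The condition is therefore necessary.

Conversely, assume the condition and consider any steepest flow. For almost every $t$, as $s\uparrow t$,
\[
    L(\w_s)-L(\w_t)\ge\ip{\gb_t}{\w_s-\w_t}=(t-s)\|\dot\w_t\|^2+o(t-s),
\]
so $\frac{d}{dt}L(\w_t)\le-\|\dot\w_t\|^2$. Since $0<e^{-M}\le L$ and $\gamma=0$, it follows that
\begin{equation}\label{eq:endpoint}
    \int_0^\infty\|\dot\w_t\|^2\,dt\le L(\w_0)
    \qquad\text{and}\qquad
    -\log L(\w_0)\le M(\w_t)\le0.
\end{equation}
It is enough to show that every sequence $t_k\to\infty$ has a subsequence along which $\w_{t_k}\ne0$ and $M(\w_{t_k})/\|\w_{t_k}\|\to0$. If $(\w_{t_k})$ is unbounded, this follows from the second part of eq.~\eqref{eq:endpoint}.

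Otherwise, we may assume that $\w_{t_k}\to\bar\w$. By the first part of eq.~\eqref{eq:endpoint}, the numbers $\eta_k=(\int_{t_k}^{t_k+1}\|\dot\w_t\|^2dt)^{1/2}$ tend to zero. Choose $s_k\in[t_k,t_k+1]$ at which eq.~\eqref{eq:flow} holds and $\|\gb_{s_k}\|_\star=\|\dot\w_{s_k}\|\le\eta_k$. The Cauchy--Schwarz inequality gives $\|\w_{s_k}-\w_{t_k}\|\le\eta_k$, so $\w_{s_k}\to\bar\w$. For any $\vb$, passing to the limit in
\[
    L(\vb)\ge L(\w_{s_k})+\ip{\gb_{s_k}}{\vb-\w_{s_k}}
\]
yields $L(\vb)\ge L(\bar\w)$. Thus $\bar\w$ is a minimizer, so $\bar\w\ne0$ and $M(\bar\w)=0$. The claim follows from the continuity of $M$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $p=\infty$, $\epsilon=1$, and
\[
    (\xb_1,y_1)=\big((3,1),+1\big),\qquad(\xb_2,y_2)=\big((0,-1),-1\big).
\]
Write $\w=(a,b)$. The ratio $\min(3a+b,\,b)/(|a|+|b|)$ is at most $1$ and equals $1$ at $(0,1)$, so $\epsilon^\star=1=\epsilon$. On the open quadrant $a,b>0$, the worst-case margins of the two points are $2a$ and $-a$. Hence, on this quadrant,
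\[
    L(\w)=e^{-2a}+e^{a},\qquad M(\w)=-a.
\]
Start at any point of the quadrant, keep $b$ fixed, and let $\dot a=2e^{-2a}-e^{a}$. Then $a$ converges monotonically to $\bar a=\frac13\log2>0$, so the curve stays in the quadrant. Its velocity is $-\nabla L$, which is parallel to a coordinate axis, so eq.~\eqref{eq:flow} holds for every $\ell_r$ norm. Along this flow,
\[
    \frac{M(\w_t)}{\|\w_t\|_r}\ \longrightarrow\ \frac{-\bar a}{\|(\bar a,b)\|_r}\ <\ 0=\gamma.\qedhere
\]
\end{proof}

\end{document}
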